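# Convergence of Rank-One Updates for Robust Matrix Completion through a Single Trial Step

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Robust matrix completion seeks a low-rank matrix from a sample of its entries, some of which may be grossly corrupted. Yang, Feng, and Suykens [11] approach this task by minimizing the nonconvex Welsch loss over a nuclear norm ball, using the Frank–Wolfe method [7] with Armijo's rule [1]. Their main theorem [11, Theorem 8.2] says that all limit points of the iterates are critical. In this note, we derive it from one displayed inequality, using only continuity and the definition of the derivative. We also give a short proof of the accompanying rate [11, Theorem 8.3], with the constant stated there.

The earlier proofs of such limit point theorems that are known to us take one of three routes.

- The proof in [11] shows that the gradient is Lipschitz continuous and deduces a quadratic upper bound. It applies that bound at the last rejected trial step to estimate the accepted step, and then passes to the limit. Iterations that reject no trial step require a separate argument, which is missing there (see Remark 2).
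- The classical proof of Bertsekas [2, Section 2.2], recently extended by Yagishita [10, Theorem 3.1], needs only a continuous gradient. It shows that the product of stepsize and slope tends to zero and reduces to the case of vanishing stepsizes. It then applies the mean value theorem at the last rejected trial steps and takes a limit along the intermediate points.
- For unconstrained multicriteria descent, Fliege and Svaiter [6] distinguish whether or not the stepsizes vanish. If they do, each fixed trial step is eventually rejected, and the rejections pass to the limit by continuity.

The last argument is the closest to ours, and we borrow from it the device of holding a trial step fixed. We also use the principle, systematized by Polak [9], that a descent method cannot accumulate at a point near which it makes uniform progress.

Our simplification is to choose, at the limit point, one trial step that certifies both its own acceptance and a fixed decrease of the cost. This removes the Lipschitz estimate, the mean value theorem, the study of rejected steps, and the case distinction on the stepsizes. Nothing is needed in their place.

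Rates of order $O(1/\sqrt K)$ for nonconvex Frank–Wolfe methods are also known, and their proofs must account for steps of length one. In [8] and [3, Theorem 5.1], such steps lead to a second regime in the bound. In [5, Theorem 4.7], they are handled by discarding an initial group of iterations. We estimate only the smallest stepsize, and we recover the bound of [11] for every $K\ge1$.

Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the proofs, and Section 5 concludes.

## 2 Problem Formulation

Let $B\in\mathbb R^{m\times n}$ be observed on an index set $\Omega$, and fix $\sigma,\beta>0$. The Welsch loss and the associated cost are

$$\ell_\sigma(x)=\frac{\sigma^2}{2}\left(1-e^{-x^2/\sigma^2}\right),\qquad F_\sigma(L)=\sum_{(i,j)\in\Omega}\ell_\sigma(L_{ij}-B_{ij}).$$

The cost is smooth and nonnegative. We consider

$$\min_{L\in\mathbf W}F_\sigma(L),\qquad \mathbf W:=\{W\in\mathbb R^{m\times n}:\ \|W\|_*\le\beta\}. \tag{1}$$

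The ball $\mathbf W$ is convex and compact, and its Frobenius diameter is $\operatorname{diam}(\mathbf W)=2\beta$. A matrix $L\in\mathbf W$ is a *critical point* of (1) if

$$\langle\nabla F_\sigma(L),W-L\rangle\ge0\qquad\text{for all }W\in\mathbf W.$$

## 3 Computational Algorithm

The following is Algorithm 8.1 of [11] with its stepsize strategy (8.12).

**Algorithm 1 - Rank-one updates with Armijo search for solving (1)**

Fix $l,\mu\in(0,1)$ and set $L^{(0)}=0$. For $k=0,1,\dots$:

- Choose unit vectors $\mathbf u^{(k)},\mathbf v^{(k)}$ maximizing $\mathbf u^\top\nabla F_\sigma(L^{(k)})\mathbf v$, and put
$$D^{(k)}=-\beta\,\mathbf u^{(k)}(\mathbf v^{(k)})^\top-L^{(k)}.$$
- Let $\alpha_k$ be the largest $t\in\{1,l,l^2,\dots\}\cup\{0\}$ such that
$$F_\sigma(L^{(k)}+tD^{(k)})-F_\sigma(L^{(k)})\le\mu t\,\langle\nabla F_\sigma(L^{(k)}),D^{(k)}\rangle. \tag{2}$$
- Set $L^{(k+1)}=L^{(k)}+\alpha_kD^{(k)}$.

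We include the value $0$ only so that the sequence is always defined. Whenever the search of [11] terminates, it returns $\alpha_k$.

By convexity, all iterates lie in $\mathbf W$, and so $\|D^{(k)}\|_F\le2\beta$. Write $G=\nabla F_\sigma(L^{(k)})$. If $W\in\mathbf W$ has singular value decomposition $\sum_i s_i\mathbf p_i\mathbf q_i^\top$, then

$$\langle G,W\rangle=\sum_i s_i\,\mathbf p_i^\top G\,\mathbf q_i\ge-\beta\,(\mathbf u^{(k)})^\top G\,\mathbf v^{(k)}.$$

Subtracting $\langle G,L^{(k)}\rangle$ gives the defining property of a Frank–Wolfe direction:

$$\langle\nabla F_\sigma(L^{(k)}),D^{(k)}\rangle\le\langle\nabla F_\sigma(L^{(k)}),W-L^{(k)}\rangle\qquad\text{for all }W\in\mathbf W. \tag{3}$$

The choice $W=L^{(k)}$ shows that the left side is nonpositive. Hence, by (2), the cost never increases.

## 4 Convergence Analysis

We begin with the main theorem, which requires no further preparation.

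**THEOREM 1** [Theorem 8.2 of [11]] *All limit points of the iterates $\{L^{(k)}\}$ of Algorithm 1 are critical points of (1).*

**PROOF 1** Let $L^*$ be a limit point. The directions are bounded, so $(L^{(k)},D^{(k)})\to(L^*,D^*)$ along a subsequence, for some $D^*$. By (3),

$$s:=\langle\nabla F_\sigma(L^*),D^*\rangle\le\langle\nabla F_\sigma(L^*),W-L^*\rangle\qquad\text{for all }W\in\mathbf W.$$

If $L^*$ is not critical, then $s<0$. For a sufficiently small $t\in\{1,l,l^2,\dots\}$, the pair $(L,D)=(L^*,D^*)$ then satisfies

$$F_\sigma(L+tD)-F_\sigma(L)\ <\ \mu t\,\langle\nabla F_\sigma(L),D\rangle\ <\ -t^2, \tag{4}$$

because the three members, divided by $t$, tend to $s<\mu s<0$ as $t\to0$.

Fix this $t$. By continuity, (4) holds at $(L^{(k)},D^{(k)})$ for infinitely many $k$. For each such $k$, the first inequality gives $\alpha_k\ge t$, and the second then gives

$$F_\sigma(L^{(k+1)})-F_\sigma(L^{(k)})\le\mu\alpha_k\langle\nabla F_\sigma(L^{(k)}),D^{(k)}\rangle<-t^2.$$

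This is impossible, since a nonnegative, nonincreasing sequence cannot drop by $t^2$ infinitely often. ∎

**REMARK 1** The proof uses only that the cost is nonnegative and continuously differentiable. It therefore applies unchanged to the affine rank minimization model (8.8) of [11].

We now turn to the rate. Write $g_k:=-\langle\nabla F_\sigma(L^{(k)}),D^{(k)}\rangle\ge0$ and $F_\sigma^*:=\lim_kF_\sigma(L^{(k)})$. The next result implies [11, Theorem 8.3], which has $K$ in place of $K+1$ in the denominator.

**THEOREM 2** *For each $K\ge1$, the iterates of Algorithm 1 satisfy*

$$\min_{0\le k\le K}g_k^2\le\frac{\operatorname{diam}^2(\mathbf W)\,\big(F_\sigma(L^{(0)})-F_\sigma^*\big)}{2l\mu(1-\mu)(K+1)}.$$

Only here does the curvature of the loss enter. We need two standard estimates, which also appear in [11].

**PROPOSITION 1** For all $X,H\in\mathbb R^{m\times n}$,

$$\|\nabla F_\sigma(X+H)-\nabla F_\sigma(X)\|_F\le\|H\|_F, \tag{5}$$

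$$F_\sigma(X+H)-F_\sigma(X)\le\langle\nabla F_\sigma(X),H\rangle+\tfrac12\|H\|_F^2. \tag{6}$$

**PROOF 2** With $u=x^2/\sigma^2\ge0$, we have $\ell_\sigma''(x)=(1-2u)e^{-u}$ and $|1-2u|\le1+u+u^2/2\le e^u$. Thus $|\ell_\sigma''|\le1$, and both estimates follow from Taylor's theorem applied to each observed entry. ∎

**PROOF 3** [Proof of Theorem 2] Put

$$d=\operatorname{diam}(\mathbf W),\qquad \gamma=\min_{0\le k\le K}g_k,\qquad a=\min_{0\le k\le K}\alpha_k.$$

We may assume $\gamma>0$. Then, for each $k\le K$, (2) holds for all small $t>0$, so $a>0$. Summing (2) with $t=\alpha_k$ over $0\le k\le K$ yields

$$(K+1)\,\mu a\gamma\le F_\sigma(L^{(0)})-F_\sigma^*.$$

It therefore suffices to show that

$$2l(1-\mu)\gamma\le ad^2. \tag{7}$$

If $a<1$, take $k\le K$ with $\alpha_k=a$. The trial step $t=a/l$ violates (2), so (6) gives $-\mu tg_k<-tg_k+t^2d^2/2$. This rearranges to $2l(1-\mu)g_k<ad^2$, which implies (7).

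If $a=1$, then $L^{(1)}=D^{(0)}$, a matrix of Frobenius norm $\beta=d/2$. Applying (3) with $k=0$ and $W=L^{(1)}+D^{(1)}$ gives $\langle\nabla F_\sigma(0),D^{(1)}\rangle\ge0$. Since $K\ge1$, it follows from (5) that

$$\gamma\le g_1\le\langle\nabla F_\sigma(0)-\nabla F_\sigma(L^{(1)}),D^{(1)}\rangle\le d^2/2,$$

which again implies (7). ∎

The last estimate is a nonconvex counterpart of a familiar fact: for a convex cost with 1-Lipschitz gradient, a unit step leaves an objective error of at most $d^2/2$ (see [4, Lemma 2]).

**REMARK 2** In [11], both theorems are deduced from Lemma 8.1, which asserts that each iteration lowers the cost by at least $2l\mu(1-\mu)g_k^2/\|D^{(k)}\|_\Omega^2$. Here $\|\cdot\|_\Omega$ is the Frobenius norm of the observed entries. The proof of that lemma presupposes a rejected trial step, and the assertion can fail when there is none.

For example, take $m=n=1$ with the single entry observed, and $B=\sigma=1$. Then $D^{(0)}=\beta$ and $g_0=\beta/e$, so the asserted decrease is $2l\mu(1-\mu)/e^2$ for every $\beta$. The actual decrease is at most $\beta$, because $|F_\sigma'|\le1$. The lemma is thus false for small $\beta$. Proofs 1 and 3 show that both theorems nevertheless hold as stated.

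## 5 Conclusion

The limit point theorem for rank-one updates with Armijo search follows from the strict inequality (4). It holds at the limit of any convergent sequence of iterates and directions that approaches a noncritical point, and it persists nearby. Curvature estimates are needed only for the $O(1/\sqrt K)$ rate, where it is enough to apply them at a single iteration.
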